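\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Analysis of Score-based Generative Modeling:\\ Bounds under Minimal Smoothness from Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Lee and Lu that an $L^2$-accurate score estimate suffices to sample, in KL divergence, a small Gaussian perturbation of any distribution with finite second moment. By Bayes' rule, the exact reverse kernel has the same quadratic term as the Gaussian kernel of the exponential integrator. The Gaussian log-Sobolev inequality then bounds the error of one step by a difference of two Fisher informations, and a pointwise comparison of two Gaussian densities bounds this difference. The proof uses no stochastic calculus, no derivative in time and no Hessian estimate. It covers arbitrary discretization points and both schemes of the original theorem, and it removes the requirement that the steps be of order $1/d$. The two companion theorems for smooth data follow from the same one-step bound, as does the known linear dependence on $d$ for exponentially decreasing steps.
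\end{abstract}

\section{Introduction}
Score-based generative modeling (SGM) produces samples by undoing a process that turns data into noise \cite{SD15,HJA20,Song21}. The only thing it learns about the data is the score function of each noisy distribution, and training controls the error of this function only in $L^2$. A basic question is whether so little information guarantees good samples after a reasonable number of steps.

Chen, Lee and Lu \cite{CLL23} showed that it does, for every data distribution with a finite second moment. Their proof interpolates each step of the sampler by a diffusion and differentiates the KL divergence along the Fokker--Planck equation, which is justified by a local Girsanov argument. It then controls the score between discretization points through a tail bound on the Hessian of the log-density and a change of measure. In this paper we prove the same theorem by looking only at the two endpoints of each step.

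\subsection{Background and Our Setting}

\paragraph*{The Forward Process.}
Let $P$ be the data distribution on $\RR^d$, and let $(x_t)_{t\ge0}$ be the Ornstein--Uhlenbeck process with $x_0\sim P$. All we use about it is that it is Markov and that
\begin{equation}\label{forward}
e^{h/2}x_{t+h}=x_t+\sqrt{e^h-1}\,Z,\qquad Z\sim\cN(0,I_d)\text{ independent of }x_t .
\end{equation}
We write $p_t$ for the density of $x_t$ and $\hat s(\cdot,t)$ for a measurable estimate of $\nabla\log p_t$.

\paragraph*{Time Discretization.}
Fix points $0\le\delta=t_0<t_1<\dots<t_N=T$ and put $h_k=t_k-t_{k-1}$. Throughout the paper, $T\ge1$ and $h_k\le1$. The sampler starts from $\cN(0,I_d)$. For $k=N,\dots,1$ it replaces its current state $y$ by a draw from a kernel $q_k(\cdot|y)$. As in \cite{CLL23}, there are two choices.
\begin{itemize}
\item The exponential integrator scheme:
\begin{equation}\label{EI}
q_k(\cdot|y)=\cN\Big(e^{h_k/2}y+2(e^{h_k/2}-1)\,\hat s(y,t_k),\ (e^{h_k}-1)I_d\Big).
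\end{equation}
\item The Euler--Maruyama scheme:
\begin{equation}\label{EM}
q_k(\cdot|y)=\cN\Big((1+h_k/2)\,y+h_k\,\hat s(y,t_k),\ h_kI_d\Big).
\end{equation}
\end{itemize}
The law of the output is denoted by $\hat q_{T-\delta}$. The case $\delta>0$ is called early stopping.

\subsection{Related Work}
Polynomial guarantees without structural assumptions on the data were obtained in \cite{CCL23,LLT23}, and \cite{CLL23} reduced the hypotheses to a second moment. Two later lines of work are closest to ours.

The first stays in continuous time. Benton, De Bortoli, Doucet and Deligiannidis \cite{BDDD24} combine Girsanov's theorem, It\^o calculus and stochastic localization to get a bound linear in $d$ for exponentially decreasing steps. Conforti, Durmus and Gentiloni Silveri \cite{CDG25} show, for a closely related integrator, that finite Fisher information can replace smoothness. Koike \cite{Koi26} recovers bounds of both kinds from the F\"ollmer process. We take two ideas from these papers: the rescaled score is a reverse martingale, and the resulting increments can be summed by telescoping.

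The second line gives the simplest analyses known to us. Reeves and Pfister \cite{RP25} work with discrete chains. They express the KL divergence through a mutual information, and evaluate the latter by the I--MMSE formula, which identifies its derivative in the signal-to-noise ratio. Wainwright \cite{Wai26} gives a short proof of a step-by-step bound in terms of the derivative of the denoising error. Both papers treat a sampler whose noise variance differs from those in \eqref{EI} and \eqref{EM}. To reach the theorem of \cite{CLL23} along this route, one must also account for the change of sampler, and then bound the derivative of the denoising error through a moment of the posterior covariance. Gao and Jiao \cite{GJ26} recently showed that the sharp order of that moment is $d^{3/2}$.

Several other ingredients below are also known. The decomposition into discrete reverse kernels goes back to \cite{SD15,HJA20}, and the Bayes form of these kernels is the starting point of the sampler in \cite{CCDR26}. The projection identity for scores is classical \cite{Sta59,Bla65}. The fact that a posterior sample of the noise is unconditionally Gaussian already drives the Hessian bound in \cite{CLL23}.

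\subsection{Our Contributions}
Our contribution is the proof. We obtain the main theorem of \cite{CLL23}, on general distributions with early stopping, together with the other two theorems of that paper; see Table~\ref{table}. The linear dependence on $d$ comes at no extra cost, but the credit for it belongs to \cite{BDDD24,CDG25}.

\begin{table}[h]
\caption{Discretization term in the KL bound for the exponential integrator, up to constants. The quantity $\Pi$ is defined in Theorem~\ref{general}. In the last three rows, \cite{CLL23} needs relative step sizes $O(1/d)$ and we do not.}
\label{table}
\begin{center}\small
\begin{tabular}{l|l|c|c|c}
Smoothness & Steps & \cite{CLL23} & This paper & Theorem\\ \hline
all $\nabla\log p_t$ $L$-Lipschitz & uniform & $dL^2T^2/N$ & $dLT^2/N$ & \ref{uniform}\\
none & arbitrary & $d^2\Pi$ & $d^2\Pi$ & \ref{general}\\
none & exponential & $d^2(T+\log\frac1\delta)^2/N$ & $d(T+\log\frac1\delta)^2/N$ & \ref{general}\\
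$\nabla\log p_0$ $L$-Lipschitz & exponential & $d^2(T+\log L)^2/N$ & $d(T+\log L)^2/N$ & \ref{smooth}\\ \hline
\end{tabular}
\end{center}
\end{table}

The simplification comes from two steps, which we have not seen used for this purpose.

\paragraph{One step of the sampler.}
We apply the log-Sobolev inequality to the Gaussian kernel of the sampler (Lemma~\ref{onestep}). This replaces the reverse SDE, the Fokker--Planck computation and the Girsanov argument. Compared with \cite{RP25}, it replaces both the entropy computation and the I--MMSE formula, and it applies directly to \eqref{EI} and \eqref{EM}.

\paragraph{One increment of the Fisher information.}
We compare two noise levels by a pointwise inequality between densities (Lemma~\ref{increment}). This replaces the Hessian formula, its tail bound and the $\chi^2$ change of measure in \cite{CLL23}. The last of these was the reason for the restriction on the step sizes.

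\medskip
Besides the chain rule, convexity and data processing for KL divergence, we quote only the Gaussian log-Sobolev inequality \eqref{LSI}. It is a statement about a fixed Gaussian measure and places no condition on $P$. The original proof also relies on it, in the form of exponential decay of KL divergence along the forward process.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\varphi_r$ for the density of $\cN(0,rI_d)$, and $\gamma_d=\varphi_1$. The symbol $\lesssim$ hides an absolute constant. Put
\[
\sigma_t^2=1-e^{-t},\qquad S_t=\nabla\log p_t(x_t),\qquad J_t=\EE\|S_t\|^2,\qquad D_k=J_{t_{k-1}}-(1-h_k)J_{t_k}.
\]
Thus $J_t$ is the Fisher information of $p_t$. We often use $\sigma_t^2\ge\frac12\min\{t,1\}$, and $h\le e^h-1\le h+h^2\le 2h$ for $0\le h\le1$.

\section{Main Results}
The following two assumptions, taken from \cite{CLL23}, are in force in the rest of the paper.

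\begin{assumption}\label{score}
The errors $e_k=\EE\|S_{t_k}-\hat s(x_{t_k},t_k)\|^2$ satisfy $\sum_{k=1}^Nh_ke_k\le T\epsilon_0^2$.
\end{assumption}

\begin{assumption}\label{moment}
The second moment $M_2=\EE\|x_0\|^2$ is finite.
\end{assumption}

\subsection{Analysis for Uniform Steps under Smoothness}
The theorem in \cite[Section 2.1]{CLL23} asks for a Lipschitz score at all times. We need this only at time zero.

\begin{assumption}\label{lip}
$P$ has a positive $C^1$ density $p_0$, and $\nabla\log p_0$ is $L$-Lipschitz with $L\ge1$.
\end{assumption}

\begin{theorem}\label{uniform}
Let Assumption~\ref{lip} hold, and let $\delta=0$ and $h_k=T/N$. The scheme \eqref{EI} satisfies
\[
\KL(p_0\|\hat q_T)\lesssim(d+M_2)e^{-T}+T\epsilon_0^2+\frac{dLT^2}{N}.
\]
The scheme \eqref{EM} satisfies this bound with $M_2T^3/N^2$ added.
\end{theorem}

\subsection{Results for General Distributions with Early Stopping}
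The next statement contains the main theorem of Chen, Lee and Lu \cite[Section 2.2]{CLL23}. Whenever we prescribe $h_k$ as a function of $t_k$, the points are generated downward from $t_N=T$, and $h_1$ may be shortened so that $t_0=\delta$.

\begin{theorem}\label{general}
Let $0<\delta\le1$ and $\Pi=\sum_{k=1}^Nh_k^2/\sigma_{t_{k-1}}^4$. For any discretization points, the scheme \eqref{EI} satisfies
\begin{equation}\label{main}
\KL(p_\delta\|\hat q_{T-\delta})\le(d+M_2)e^{-T}+2T\epsilon_0^2+28\,d^2\Pi .
\end{equation}
If $h_k=c\min\{t_k,1\}$ with $c\le\frac12$, then $\Pi\lesssim(T+\log\frac1\delta)^2/N$, and moreover
\begin{equation}\label{mainexp}
\KL(p_\delta\|\hat q_{T-\delta})\lesssim(d+M_2)e^{-T}+T\epsilon_0^2+\frac{d\,(T+\log\frac1\delta)^2}{N}.
\end{equation}
The scheme \eqref{EM} satisfies both bounds, up to an absolute constant, with $M_2\sum_kh_k^3$ added.
\end{theorem}

In particular, for $\epsilon_0\le\frac12$ and $T=\log\frac{d+M_2}{\epsilon_0^2}$, the exponential integrator reaches error $O(T\epsilon_0^2)=\tilde O(\epsilon_0^2)$ in $O\big(d(T+\log\frac1\delta)^2/\epsilon_0^2\big)$ steps.

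\begin{remark}
The original statement assumes $T\ge2$, $\delta\le\frac12$ and $h_k/\sigma_{t_{k-1}}^2\le1/(Kd)$ for a large constant $K$. These conditions imply ours. The Wasserstein corollaries that \cite{CLL23} deduces from the theorem are not repeated here.
\end{remark}

\subsection{Result for Smooth Data Distributions}
Decreasing steps make the dependence on $L$ logarithmic, as in \cite[Section 2.3]{CLL23}.

\begin{theorem}\label{smooth}
Let Assumption~\ref{lip} hold, and let $\delta=0$ and $h_k=c\min\{\max\{t_k,1/L\},1\}$ with $c\le\frac12$. The scheme \eqref{EI} satisfies
\[
\KL(p_0\|\hat q_T)\lesssim(d+M_2)e^{-T}+T\epsilon_0^2+\frac{d\,(T+\log L)^2}{N}.
\]
The scheme \eqref{EM} satisfies this bound with $M_2\sum_kh_k^3$ added.
\end{theorem}

With $\epsilon_0$ and $T$ as above, the exponential integrator reaches error $\tilde O(\epsilon_0^2)$ in $O\big(d(T+\log L)^2/\epsilon_0^2\big)$ steps.

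\section{Proof sketches}
We outline the argument for the exponential integrator. Full proofs are in Appendices~\ref{ingredients}--\ref{scores}.

\subsection{One step}
Let $a=e^{h_k/2}$ and $v=e^{h_k}-1$. As functions of $x$, the density of $x_{t_{k-1}}$ given $x_{t_k}=y$ and the kernel \eqref{EI} are proportional to
\[
p_{t_{k-1}}(x)\,\varphi_v(x-ay)\qquad\text{and}\qquad e^{\beta\langle\hat s(y,t_k),x\rangle}\varphi_v(x-ay),\qquad\text{where }\beta=\frac{2}{1+a}.
\]
The Gaussian factors cancel in the ratio. The log-Sobolev inequality therefore bounds the average KL divergence by $\frac v2\EE\|S_{t_{k-1}}-\beta\hat s(x_{t_k},t_k)\|^2$. Since $S_{t_k}$ is a multiple of $\EE[S_{t_{k-1}}|x_{t_k}]$, this is at most $2h_k(D_k+e_k)$. All three theorems are thus reduced to estimates of $\sum_kh_kD_k$.

\subsection{Arbitrary steps (Theorem~\ref{general})}
The quantity $d-\sigma_t^2J_t$ is half the mean squared distance between two posterior samples of the noise. When the noise level is lowered slightly, the joint density of the observation and two posterior samples can decrease only by an explicit factor. So this distance cannot drop quickly, and a Gaussian fourth moment gives $D_k\lesssim d^2h_k/\sigma_{t_{k-1}}^4$. This proves \eqref{main}.

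\subsection{Uniform and exponential steps (Theorems~\ref{uniform}--\ref{smooth})}
For these schedules no estimate of a single $D_k$ is needed. The sum telescopes, and it suffices to know that $J_t\le d/\sigma_t^2$ and, for smooth data, $J_t\le e^tdL$.

\section{Conclusion}
The guarantees of \cite{CLL23} follow from the values of the Fisher information at the discretization points. The only functional inequality involved belongs to the Gaussian kernel of the sampler, which explains why none is required of the data. Smoothness of the data serves to bound $J_0$. We have not tried to optimize the factor $d^2$ for arbitrary steps; see \cite{GJ26} for the sharp order of the corresponding infinitesimal quantity.

\appendix

\section{Main Proof Ingredients}\label{ingredients}
In this appendix, either $\delta>0$ or Assumption~\ref{lip} holds. Then $p_t$ is positive and $C^1$ for all $t\ge\delta$. We use two standard score identities, which are proved in Appendix~\ref{scores}. For $t>0$, writing $x_t=e^{-t/2}x_0+\sigma_tZ$,
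\begin{equation}\label{tweedie}
S_t=-\sigma_t^{-1}\,\EE[Z|x_t],\qquad\text{and hence}\qquad J_t\le d/\sigma_t^2 .
\end{equation}
For $t\ge\delta$ and $h>0$, we have $J_t<\infty$ and
\begin{equation}\label{projection}
\EE[S_t|x_{t+h}]=e^{-h/2}S_{t+h}.
\end{equation}
We also use the Gaussian log-Sobolev inequality \cite{Gro75}, \cite[Proposition 5.5.1]{BGL14}. If $q$ is the density of $\cN(m,vI_d)$ and $\pi$ is a positive $C^1$ probability density on $\RR^d$, then
\begin{equation}\label{LSI}
\KL(\pi\|q)\le\frac v2\int\pi\,\Big\|\nabla\log\frac{\pi}{q}\Big\|^2 .
\end{equation}

\subsection{Reduction to the Fisher Information}
Let $\pi_k(\cdot|y)$ be the density of $x_{t_{k-1}}$ given $x_{t_k}=y$.

\begin{lemma}\label{onestep}
For each $k$ we have $D_k\ge0$, and the kernel \eqref{EI} satisfies
\[
\EE\,\KL\big(\pi_k(\cdot|x_{t_k})\,\|\,q_k(\cdot|x_{t_k})\big)\le2h_k(D_k+e_k).
\]
The kernel \eqref{EM} satisfies this bound with $O(dh_k^2+M_2h_k^3)$ added.
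\end{lemma}

\begin{proof}
Write $t=t_{k-1}$, $h=h_k$, $a=e^{h/2}$, $v=a^2-1$ and $\hat s=\hat s(\cdot,t_k)$. By \eqref{projection}, $\EE\langle S_t,S_{t+h}\rangle=J_{t+h}/a$. So for every $\beta\in[1/a,1]$,
\begin{equation}\label{square}
\EE\|S_t-\beta S_{t+h}\|^2=J_t+\Big(\beta^2-\frac{2\beta}a\Big)J_{t+h}\le J_t+\Big(1-\frac2a\Big)J_{t+h}\le D_k .
\end{equation}
Here we used that $\beta^2-2\beta/a$ increases on $[1/a,1]$ and that $1/a\ge1-h/2$. In particular $D_k\ge0$.

By \eqref{forward} and Bayes' rule, $\pi_k(x|y)\propto p_t(x)\varphi_v(x-ay)$. For the kernel \eqref{EI} this gives
\[
\nabla_x\log\frac{\pi_k(x|y)}{q_k(x|y)}=\nabla\log p_t(x)-\beta\hat s(y),\qquad\beta=\frac{2(a-1)}{v}=\frac2{1+a}\in[1/a,1].
\]
Apply \eqref{LSI} for each $y$ and average over $y=x_{t+h}$. By \eqref{square} and $\beta\le1$,
\[
\EE\,\KL(\pi_k\|q_k)\le\frac v2\,\EE\|S_t-\beta\hat s(x_{t+h})\|^2\le v(D_k+e_k)\le2h(D_k+e_k).
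\]

For the kernel \eqref{EM}, the same gradient equals $\nabla\log p_t(x)-\hat s(y)+b(x,y)$, where
\[
b(x,y)=\Big(\frac1h-\frac1v\Big)(x-ay)+\frac{a-1-h/2}{h}\,y .
\]
The two coefficients lie in $[0,1]$ and $[0,h/4]$ respectively. Also $\EE\|x_t-ax_{t+h}\|^2=dv$ and $\EE\|x_{t+h}\|^2\le d+M_2$. Hence $B:=\EE\|b(x_t,x_{t+h})\|^2\lesssim dh+M_2h^2$. Now \eqref{LSI} with variance $h$, and \eqref{square} with $\beta=1$, give the bound $\frac{3h}2(D_k+e_k+B)$.
\end{proof}

\begin{proposition}\label{master}
The scheme \eqref{EI} satisfies
\[
\KL(p_\delta\|\hat q_{T-\delta})\le(d+M_2)e^{-T}+2T\epsilon_0^2+2\sum_{k=1}^Nh_kD_k .
\]
The scheme \eqref{EM} satisfies this bound with $O\big(d\sum_kh_k^2+M_2\sum_kh_k^3\big)$ added.
\end{proposition}

\begin{proof}
The sequence $x_{t_N},\dots,x_{t_0}$ is a Markov chain with kernels $\pi_k$. Data processing and the chain rule give
\[
\KL(p_\delta\|\hat q_{T-\delta})\le\KL(p_T\|\gamma_d)+\sum_{k=1}^N\EE\,\KL\big(\pi_k(\cdot|x_{t_k})\,\|\,q_k(\cdot|x_{t_k})\big).
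\]
Lemma~\ref{onestep} and Assumption~\ref{score} bound the sum. For the first term we use convexity, as in \cite{BDDD24}. With $u=e^{-T}\le\frac12$, so that $-\log(1-u)\le2u$,
\[
\KL(p_T\|\gamma_d)\le\EE\,\KL\big(\cN(\sqrt u\,x_0,(1-u)I_d)\,\|\,\gamma_d\big)=\frac{uM_2-du-d\log(1-u)}2\le\frac{(d+M_2)u}{2}.\qedhere
\]
\end{proof}

\subsection{Comparison of Two Noise Levels}

\begin{lemma}\label{increment}
If $t_{k-1}>0$, then $D_k\le14\,d^2h_k/\sigma_{t_{k-1}}^4$.
\end{lemma}

\begin{proof}
For a noise level $r>0$, let $Y=x_0+\sqrt r\,Z$ with $Z\sim\cN(0,I_d)$ independent of $x_0$. Let $x_0'$ be a conditionally independent copy of $x_0$ given $Y$. Then $Z'=(Y-x_0')/\sqrt r$ is also standard Gaussian. With respect to $P\otimes P\otimes\mathrm{d}y$, the triple $(x_0,x_0',Y)$ has density
\[
\rho_r(x,x',y)=\frac{\varphi_r(y-x)\,\varphi_r(y-x')}{(P*\varphi_r)(y)} .
\]
Write $\EE_r$ for expectation at level $r$, and define
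\[
V(r)=\EE_r\big\|Z-\EE_r[Z|Y]\big\|^2=\frac12\EE_r\|Z-Z'\|^2=\frac1{2r}\iiint\|x-x'\|^2\rho_r\dd P(x)\dd P(x')\dd y .
\]

Let $R=(1+\theta)r$ with $\theta>0$, and put $\kappa=(1+\theta)^{d/2}\ge1$. Then $\varphi_r(z)=\kappa\,\varphi_R(z)\,e^{-\theta\|z\|^2/(2R)}$. In particular $P*\varphi_r\le\kappa\,P*\varphi_R$, and therefore
\[
\rho_r(x,x',y)\ge\rho_R(x,x',y)\,\exp\Big(-\theta\,\frac{\|y-x\|^2+\|y-x'\|^2}{2R}\Big).
\]
Insert this into the integral, and use $1/r\ge1/R$ and $e^{-u}\ge1-u$:
\begin{equation}\label{replica}
V(r)\ge V(R)-\frac\theta4\,\EE_R\Big[\|Z-Z'\|^2\big(\|Z\|^2+\|Z'\|^2\big)\Big]\ge V(R)-6\theta d^2 .
\end{equation}
The last step holds because the expression in brackets is at most $4(\|Z\|^4+\|Z'\|^4)$, and each of these fourth powers has mean $d(d+2)\le3d^2$.

Now let $t=t_{k-1}$ and $h=h_k$. Take $r=e^t-1$ and $R=e^{t+h}-1$, so that $\theta=(e^h-1)/\sigma_t^2\le2h/\sigma_t^2$. By \eqref{tweedie}, $V(r)=d-\sigma_t^2J_t$ and $V(R)=d-\sigma_{t+h}^2J_{t+h}$. Hence
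\[
\sigma_t^2D_k=V(R)-V(r)+\big(\sigma_{t+h}^2-\sigma_t^2+h\sigma_t^2\big)J_{t+h}\le\frac{12d^2h}{\sigma_t^2}+2h\cdot\frac{d}{\sigma_t^2},
\]
by \eqref{replica}, $\sigma_{t+h}^2-\sigma_t^2\le h$ and $J_{t+h}\le d/\sigma_t^2$.
\end{proof}

\section{Proofs for the Main Theorems}\label{proofs}

\subsection{Proof of Theorem~\ref{uniform}}
Lemma~\ref{scorelemma}(3) for $t\le1$ and \eqref{tweedie} for $t\ge1$ give $J_t\le3dL$ for all $t\ge0$. With $h=T/N$,
\[
\sum_{k=1}^NhD_k=h(J_0-J_T)+h^2\sum_{k=1}^NJ_{t_k}\le3dLh(1+T)\le\frac{6dLT^2}N .
\]
Apply Proposition~\ref{master}. The additional terms for \eqref{EM} are $dT^2/N$ and $M_2T^3/N^2$.\qed

\subsection{Proof of Theorem~\ref{general}}

\paragraph*{Arbitrary steps.}
Lemma~\ref{increment} gives $\sum_kh_kD_k\le14d^2\Pi$, so Proposition~\ref{master} gives \eqref{main}. For \eqref{EM}, note that $d\sum_kh_k^2\le d^2\Pi$.

\paragraph*{Exponentially decreasing steps.}
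We state the computation in a form that also covers Theorem~\ref{smooth}. For $0<\eta\le1$, put
\[
w(t)=\min\{\max\{t,\eta\},1\},\qquad w_k=w(t_k),\qquad\Lambda=\int_0^T\frac{\mathrm dt}{w(t)}=T+\log\frac1\eta .
\]

\begin{lemma}\label{telescope}
Let $c\le\frac12$, and suppose that $h_k\le cw_k$ for all $k$, with equality for $k\ge2$. Then $w_k\le2w_{k-1}$ and $cN\le2\Lambda$. If also $w_kJ_{t_k}\le3d$ for $0\le k\le N$, then
\[
\sum_{k=1}^N\big(h_kD_k+dh_k^2\big)\le22\,cd\Lambda\le\frac{44\,d\Lambda^2}{N}.
\]
\end{lemma}

\begin{proof}
The function $w$ is nondecreasing and $1$-Lipschitz. So $w_k-w_{k-1}\le h_k\le w_k/2$, which gives $w_k\le2w_{k-1}$. For $k\ge2$ we have $c=h_k/w_k\le\int_{t_{k-1}}^{t_k}\mathrm dt/w(t)$. Thus $cN\le\Lambda+c\le2\Lambda$. Next,
\[
w_kD_k=\big(w_{k-1}J_{t_{k-1}}-w_kJ_{t_k}\big)+(w_k-w_{k-1})J_{t_{k-1}}+h_kw_kJ_{t_k}.
\]
The first term telescopes to at most $3d$. The second is at most $2cw_{k-1}J_{t_{k-1}}\le6cd$, and the third is at most $3cd$. Since $D_k\ge0$,
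\[
\sum_kh_kD_k\le c\sum_kw_kD_k\le c\,(3d+9cdN)\le21\,cd\Lambda .
\]
Finally, $d\sum_kh_k^2\le cdT\le cd\Lambda$.
\end{proof}

Take $\eta=\delta$. Then $w_k=\min\{t_k,1\}\le2\sigma_{t_k}^2$. It follows that $h_k\le2cw_{k-1}\le4c\,\sigma_{t_{k-1}}^2$, so $\Pi\le16c^2N\le64\Lambda^2/N$. Also $w_kJ_{t_k}\le2d$ by \eqref{tweedie}. Lemma~\ref{telescope} and Proposition~\ref{master} now give \eqref{mainexp} and its version for \eqref{EM}.

For the step count stated after the theorem, choose $c=\epsilon_0^2/(d\Lambda)$. Then the sum in Lemma~\ref{telescope} is at most $22\epsilon_0^2$, and $N\le2d\Lambda^2/\epsilon_0^2$.\qed

\subsection{Proof of Theorem~\ref{smooth}}
Take $\eta=1/L$ in Lemma~\ref{telescope}. For $t\le1/L$, Lemma~\ref{scorelemma}(3) gives $w(t)J_t\le e^td\le3d$. For $t\ge1/L$, \eqref{tweedie} gives $w(t)J_t\le2d$. So the lemma applies with $\Lambda=T+\log L$, and Proposition~\ref{master} proves the theorem for both schemes. The step count again follows by choosing $c=\epsilon_0^2/(d\Lambda)$.\qed

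\section{Lemmas for Computing Score Functions}\label{scores}
The facts below are standard, and we prove them for completeness. The first is Tweedie's formula, and the second is the projection identity of \cite{Sta59,Bla65}.

\begin{lemma}\label{scorelemma}
\leavevmode
\begin{enumerate}
\item For $t>0$, the density $p_t$ is positive and $C^1$, and \eqref{tweedie} holds.
\item Suppose that $t>0$, or that $t=0$ and Assumption~\ref{lip} holds. Then $J_t<\infty$, and \eqref{projection} holds for every $h>0$.
\item Under Assumption~\ref{lip}, $J_t\le e^tdL$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $p_t(x)=\EE\,\varphi_{\sigma_t^2}(x-e^{-t/2}x_0)>0$. The Gaussian density has a bounded continuous gradient, so we may differentiate under the expectation. Dividing by $p_t(x)$ gives $S_t=-\sigma_t^{-2}\EE[x_t-e^{-t/2}x_0|x_t]=-\sigma_t^{-1}\EE[Z|x_t]$. Jensen's inequality gives the bound on $J_t$.

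(2) For $t>0$, $J_t$ is finite by (1). For $t=0$, it is finite because $\nabla\log p_0$ grows at most linearly and $M_2<\infty$. In both cases $\int\|\nabla p_t\|\le J_t^{1/2}<\infty$, so $\nabla(p_t*\varphi_v)=(\nabla p_t)*\varphi_v$ for $v>0$. Take $a=e^{h/2}$ and $v=e^h-1$. By \eqref{forward}, $p_{t+h}(y)=a^d(p_t*\varphi_v)(ay)$. Hence
\[
\nabla\log p_{t+h}(y)=a\,\frac{\int\nabla\log p_t(x)\,p_t(x)\varphi_v(ay-x)\dd x}{\int p_t(x)\varphi_v(ay-x)\dd x}=a\,\EE[S_t|x_{t+h}=y].
\]

(3) The vector field $\nabla p_0$ is locally Lipschitz and integrable. Its divergence equals $p_0(\|\nabla\log p_0\|^2+\Delta\log p_0)$ almost everywhere, and this is integrable because $J_0<\infty$ and $|\Delta\log p_0|\le dL$. Integrating against a smooth cutoff $\chi(x/n)$ and letting $n\to\infty$ shows that the divergence has integral zero. Thus $J_0=-\EE\,\Delta\log p_0(x_0)\le dL$. By (2) and Jensen's inequality, $J_t\le e^tJ_0$.
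\end{proof}

\end{document}
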